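# Identifiability of a directed acyclic graph with intervention by a single test vector

Claude

*Autonomous unpublished manuscript*

**Abstract:** The causal relations encoded by a directed acyclic graph (DAG) can be reconstructed only if the distribution of the data determines the graph. The main theorem of Peng, Shen and Pan states that this holds for a linear model with unknown interventions under a variance constraint. Their proof defers to the identifiability theorem for equal error variances, whose simplest known proofs recover the graph one node at a time. In this article, we prove the theorem in full, in one paragraph, by evaluating the quadratic form of the precision matrix at one vector. The proof requires no auxiliary lemma, recursion, conditioning or determinant. As a separate complement, we correct the statement of their reconstruction error bound and prove the corrected bound without metric entropy.

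**MSC2020 subject classifications:** Primary 62H22.

**Keywords and phrases:** Causal relations, equal error variances, identifiability, intervention, precision matrix.

## 1. Introduction

A directed acyclic graph (DAG) records which variables of a system act directly on which others. In a Gaussian linear model, different DAGs can produce the same distribution, so reconstruction requires further structure. Peng, Shen and Pan [7] supply it through intervention variables and a constraint on the variance they contribute. Their main result, Theorem 1 of [7], is that the adjacency matrix then becomes identifiable. This article concerns the shortest route to that result.

In the literature, the result rests on identifiability under equal error variances, due to Peters and Bühlmann [8], which [7] cites for the substantive step. The original argument is graphical. Ghoshal and Honorio [5] and Chen, Drton and Wang [3] give the simplest proofs known to us: they detect a sink or a source, show that removing it leaves a model of the same type, recover its coefficients, and repeat. Loh and Bühlmann [6] instead characterize the true matrix as the unique minimizer of a least squares score; see [1, 2] for recent treatments. There the lower bound on the score follows from the arithmetic–geometric mean inequality, but the equality case is again the uniqueness question. An approach through algebraic matroids [4] gives generic identifiability.

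In this article, we compare two candidate models directly, without recovering either one. If their adjacency matrices differ, the last column in which they differ supplies a vector on which their precision matrices disagree. This proves Theorem 1 of [7] at full strength. We also give an elementary proof of a corrected version of the error bound in Theorem 3 of [7]. The identifiability proof does not depend on that part.

Section 2 states the identifiability theorem and compares its proof with earlier ones. Section 3 treats the error bound, and Section 4 concludes. The proofs are in Appendix A.

## 2. Method

Let $Y=(Y_1,\dots,Y_p)^\top$ be indexed by the nodes of a DAG with adjacency matrix $A$, so that $A_{ji}\neq0$ exactly when $i$ is a parent of $j$. We call such a matrix *acyclic*. It has zero diagonal, and it is strictly lower triangular when parents are numbered before their children. Write $e_j$ for the $j$th coordinate vector and $\|\cdot\|$ for the Euclidean norm.

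### 2.1. Intervention model and variance constraint

With intervention variables $X=(X_1,\dots,X_W)^\top$, the model of [7] is

$$Y=AY+BX+\epsilon,\qquad \epsilon\sim N(0,D),\quad D=\mathrm{Diag}(\sigma_1^2,\dots,\sigma_p^2),\tag{1}$$

where $X\sim N(0,\Sigma_X)$ is independent of $\epsilon$ and $B$ is unknown. The variance constraint is

$$\mathrm{Var}(BX+\epsilon)=\theta I\quad\text{for some unknown }\theta>0.\tag{2}$$

Since $(I-A)Y$ has covariance $\theta I$, the precision matrix of $Y$ is $\Omega=(I-A)^\top(I-A)/\theta$. Equivalently,

$$v^\top\Omega v=\|(I-A)v\|^2/\theta\qquad\text{for all }v\in\mathbb R^p.\tag{3}$$

**Theorem 1** (Identifiability). *Under (1) and (2), $A$ is identifiable from the distribution of $(Y,X)$. In fact, two such models with the same $\mathrm{Var}(Y)$ have the same $A$, hence the same DAG, and the same $\theta$.*

The two models are not assumed to share $B$, $D$ or a causal ordering, and faithfulness is not required. The proof uses only (3), so normality is unnecessary.

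### 2.2. The test vector

The proof evaluates (3) at $v=(I-A)^{-1}e_j$, the response of the system to a unit shock at node $j$. Here $j$ is the last node, in a causal ordering of $A$, whose outgoing coefficients differ from those of a competitor $A'$. To produce the same response, the competitor needs that unit shock together with a nonzero shock elsewhere. It can therefore match $v^\top\Omega v$ only with a strictly larger $\theta$. But two models cannot each have the larger $\theta$.

The closest earlier idea is the formula $\Omega_{jj}=(1+\sum_iA_{ij}^2)/\theta$, which is (3) at $v=e_j$. It is used in [3, 5] to detect sinks. Because it detects only sinks, those proofs must remove nodes to reach the rest of the graph. Our vector reduces to $e_j$ at a sink but works at any node. This eliminates three steps:

- characterizing sinks or sources by a minimal diagonal entry (Lemmas 1 and 3 of [3]);
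- proving that the model class is closed under conditioning or marginalization (Lemmas 2 and 4 of [3], and the Schur complement update of [5]);
- recovering the coefficients at each stage of the recursion.

What remains is the choice of one column and an application of Pythagoras' theorem.

## 3. Theory

This section turns to estimation from $n$ independent observations, with $\Sigma_X=I$ as in [7]. Let $\ell(\eta)$ be the Gaussian log-likelihood of $\eta=(A,B,D,\theta)$, and let $J_\tau(z)=\min(|z|/\tau,1)$. The constrained maximum likelihood estimator $\hat\eta$ maximizes $\ell$ subject to acyclicity, (2), and

$$\sum_{j,i}J_\tau(A_{ji})\le K_1,\qquad \sum_{j,w}J_\tau(B_{jw})\le K_2.\tag{4}$$

A superscript $0$ marks the truth, whose graph $G^0$ has edge set $E^0\neq\emptyset$. The oracle estimator $\hat\eta_O$ solves the same problem with the first constraint in (4) replaced by the requirement that $A$ vanish outside $E^0$. As is implicit in [7], we take these to be global maximizers, with $\hat\eta_O$ almost surely unique.

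Let $h^2(\Omega,\Omega^0)=1-\int(f_\Omega f_{\Omega^0})^{1/2}$, where $f_\Omega$ is the $N(0,\Omega^{-1})$ density. The degree of reconstructability is

$$C_{\min}=\inf\frac{-\log(1-h^2(\Omega,\Omega^0))}{|E^0\setminus E|},$$

where the infimum is over $\theta>0$ and acyclic $A$ whose edge set satisfies $E\ne E^0$ and $|E|\le|E^0|$.

Theorem 3 of [7] needs two corrections to be informative. First, its infimum runs over $A\neq A^0$ rather than $E\ne E^0$. Letting $A\to A^0$ shows that this infimum is zero, so the printed bound exceeds one. Second, it does not restrict $W$ or $K_2$, although the likelihood is unbounded for every feasible $A$ when these are large (Appendix A.3). Accordingly, our condition on the sample size involves

$$m=|E^0|+1+W(p+W).$$

**Assumption A** (Boundedness). For positive constants $M_1,M_2,M_3$, the smallest eigenvalue of $\Omega^0$ is at least $M_1$, its diagonal entries are at most $M_2$, and $(\sigma_j^0)^2\ge 1/M_3$ for all $j$.

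This follows from Assumptions A.1 and A.2 of [7]. Put $\kappa=M_2/M_1\geq1$ and $c_2=1/(128\kappa)$.

**Assumption B** (Degree of reconstructability). $c_2nC_{\min}\ge\max\{2m,\ 10\log(p+W)\}$.

**Theorem 2** (Error bound and oracle properties). *Suppose that Assumptions A and B hold, $K_1=|E^0|$, $B^0$ satisfies (4), and $0<\tau\le C_{\min}/(8\kappa)$. Then*

$$P(\hat G\ne G^0\text{ or }\hat\eta\ne\hat\eta_O)\le\exp\big(-c_2nC_{\min}+2\log(p(p-1)+1)+3\big).$$

*As $p\to\infty$, this probability tends to zero and $\mathbb Eh^2(\hat\Omega,\Omega^0)/\mathbb Eh^2(\hat\Omega_O,\Omega^0)\to1$.*

The conclusions have the form given in [7], but the hypotheses differ. Our Assumption B also counts the intervention parameters, and we use it for the finite-sample bound as well. On the other hand, the smoothness Assumption C of [7] is not needed. The condition on $\tau$ in [7] implies ours once $p\ge2M_2$, and our $c_2$ exceeds the numerical value given there when $\kappa\le100$. The case $W=0$ is the observational setting of [11].

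## 4. Discussion

Under the variance constraint, one value of a quadratic form separates any two distinct DAG models. This proves identifiability directly, although it does not supply a reconstruction algorithm as the recursive proofs in [3, 5] do. For the error bound, least squares and chi-square tails replace bracketing entropy and the likelihood ratio inequality of [10]. The term $W(p+W)$ makes no use of the sparsity of $B$, and we do not claim that it is sharp.

## Appendix A: Technical details

### A.1. Proof of Theorem 1

Suppose that $(A,\theta)$ and $(A',\theta')$ give the same $\Omega$, where by symmetry $\theta'\le\theta$. Number the nodes so that $A$ is strictly lower triangular. If $A\ne A'$, let $\delta$ be the last nonzero column of $A-A'$, say the $j$th. Both matrices have zero diagonal, so $\delta\perp e_j$. Put $v=(I-A)^{-1}e_j$. Since $(I-A)^{-1}$ is unit lower triangular, $v_i=0$ for $i<j$ and $v_j=1$, whence $(A-A')v=\delta$. Thus $(I-A)v=e_j$ and $(I-A')v=e_j+\delta$, and (3) gives

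$$\frac1\theta=v^\top\Omega v=\frac{1+\|\delta\|^2}{\theta'}>\frac1\theta,$$

a contradiction. Hence $A=A'$, and then $\theta=\theta'$ by (3). $\square$

### A.2. Proof of Theorem 2

Grouping graphs by their number of missing edges, and exhausting the budget $K_1$, follow [7, 9, 11]. Applying Markov's inequality to the square root of a likelihood ratio is classical; see [10]. Write $\phi(t)=t-1-\log t$.

**Lemma 1.** *Let $U\sim\chi^2_{N-d}$ and $U'\sim\chi^2_d$ be independent, with $d\le N/2$. Then $V=\{U'+N\phi(U/N)\}/2$ satisfies $\mathbb Ee^{V/4}\le3^{d+1}$.*

*Proof.* Put $\nu=N-d$ and $T=\nu\phi(U/\nu)$. Chernoff's bound for the two tails of $U$ gives $P(T>t)\le2e^{-t/2}$, so $\mathbb Ee^{T/4}\le3$. Also,
$$N\phi(U/N)\le N\phi(U/\nu)+N\log(N/\nu)\le2T+2d.$$
Hence $\mathbb Ee^{V/4}\le3(4/3)^{d/2}e^{d/4}\le3^{d+1}$. $\square$

*Proof of Theorem 2.* Put $u=nC_{\min}$, $q=p(p-1)+1$ and $\rho=e^{-c_2u}$. Assumption B gives $3^m\rho\le1$. Since $1/\theta^0\le\Omega^0_{jj}\le M_2$, we have $\mathrm{Var}(Y_j)\le1/M_1\le\kappa\theta^0$.

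By Jensen's inequality, $-\log(1-h^2)$ is at most half the Kullback–Leibler divergence. Deleting all edges into one non-source node $j$ gives divergence $(\mathrm{Var}(Y_j)/\theta^0-1)/2$. Hence $C_{\min}\le\kappa/4$, and $n\ge4u/\kappa\ge1024m$.

Let $y_j\in\mathbb R^n$ hold the observations of $Y_j/\sqrt{\theta^0}$. Define
$$R(A)=\sum_j\Big\|y_j-\sum_iA_{ji}y_i\Big\|^2,$$
and let $R_0$ be its minimum over matrices vanishing outside $E^0$. For $j\notin S$, let $r_{jS}$ be the vector of residuals from the population regression of $y_j$ on $(y_i)_{i\in S}$, and let $P_S$ project onto the span of these regressors. Write $\mathrm{pa}_j$ for the true parent set.

Call an acyclic edge set $E\neq E^0$ with $|E|\le|E^0|$ a *rival*, and put $k=|E^0\setminus E|\ge1$. Then $|E\triangle E^0|\le2k$, so at most $q^{2k}$ rivals have a given $k$. Let $A_E$ hold the population regression coefficients of each node on its parents in $E$.

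Finally, split $\ell=\ell_Y+\ell_{X|Y}$ into marginal and conditional parts. Let $V_Y$ be the largest gain of $\ell_Y$ over the truth, among all $\theta$ and all $A$ vanishing outside $E^0$. Let $V_X$ be the largest gain of $\ell_{X|Y}$ over the truth, among all Gaussian linear regressions of $X$ on $Y$.

*Step 1: four events.* We use $P(\chi^2_d>t)\le2^{d/2}e^{-t/4}$ throughout.

(i) *For every rival, $R(A_E)-R(A^0)\ge3ku$.* The variable $\exp\{-(R(A_E)-R(A^0))/4\}$ is the square root of the marginal likelihood ratio at $(A_E,\theta^0)$. Its mean is $(1-h^2)^n\le e^{-ku}$. By Markov's inequality, each rival fails with probability at most $e^{-ku/4}\le\rho^k$. The total is at most $\sum_{k\ge1}(q^2\rho)^k$.

(ii) *Whenever $l=|S\triangle\mathrm{pa}_j|\ge1$, we have $\|P_Sr_{jS}\|^2\le lu/2$.* The residual is independent of the regressors, so the left side is a $\chi^2_{|S|\wedge n}$ variable times a variance of at most $\kappa$. As $|S|\le ml$, each pair $(j,S)$ fails with probability at most $2^{ml/2}e^{-lu/(8\kappa)}\le\rho^l$. At most $p^{l+1}\le q^{2l}$ pairs have a given $l$, so the total is at most $\sum_{l\ge1}(q^2\rho)^l$.

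(iii) *For every $j$, $\|y_j\|^2\le4\kappa n$.* This fails with probability at most $pe^{-n/2}\le p\rho$.

(iv) *$V_Y+V_X<u/(16\kappa)$.* Maximizing over $\theta$ expresses $V_Y$ as in Lemma 1, with $(N,d)=(np,|E^0|)$, $U=R_0$ and $U'=R(A^0)-R_0$. Regressing $X_w$ on $(Y,X_1,\dots,X_{w-1})$ expresses $V_X$ as a sum of $W$ such terms, with $(N,d)=(n,p+w-1)$. Condition successively along a causal ordering of $Y$ and then along $X_1,\dots,X_W$. This shows that all the sums of squares involved are independent chi-square variables with the required degrees of freedom. Thus (iv) fails with probability at most $3^me^{-u/(64\kappa)}=3^m\rho^2\le\rho$.

If $q^2\rho\le1/2$, these failure probabilities sum to at most $5q^2\rho$. Otherwise that bound is trivial. Since $5<e^3$, it suffices for the error bound to show that (i)–(iv) imply exact recovery.

*Step 2: exact recovery.* Let $\eta$ be feasible, and suppose that $E=\{(j,i):|A_{ji}|\ge\tau\}$ differs from $E^0$. By (4), $E$ is a rival, and the entries of $A$ outside $E$ have absolute sum at most $k\tau$. Let $S_j$ be the parent set of $j$ in $E$, and put $g_j=\sum_{i\notin S_j}A_{ji}y_i$. The $j$th term of $R(A)$ is at least
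$$\|(I-P_{S_j})(y_j-g_j)\|^2\ge\|r_{jS_j}\|^2-\|P_{S_j}r_{jS_j}\|^2-2\|y_j\|\|g_j\|.$$
By (iii), $\sum_j2\|y_j\|\|g_j\|\le8\kappa nk\tau\le ku$.

Now sum over $j$ and subtract $R_0=R(A^0)-\sum_j\|P_{\mathrm{pa}_j}r_{j\,\mathrm{pa}_j}\|^2$. The projection terms cancel wherever $S_j=\mathrm{pa}_j$, so (i) and (ii) give
$$R(A)-R_0\ge3ku-ku-ku\ge u.$$
By (iii), $R_0\le4\kappa np$. Maximizing $\ell_Y$ over $\theta$, and using $\log(1+t)\ge t/2$ at $t=u/(4\kappa np)\le1$, we obtain
$$\ell(\eta)-\ell(\eta^0)\le V_X+V_Y-\frac{np}2\log\frac{R(A)}{R_0}\le V_X+V_Y-\frac u{16\kappa}<0.$$

Since $\eta^0$ is feasible, the entries of $\hat A$ of size at least $\tau$ are exactly those in $E^0$. They exhaust $K_1$, so all other entries vanish and $\hat G=G^0$. Thus $\hat\eta$ belongs to the oracle's feasible set, which is contained in its own, and $\hat\eta=\hat\eta_O$.

*Step 3: the risks differ by $o(1/n)$.* Let $\Gamma$ be the precision matrix of $(Y,X)$ and $\hat\Pi$ its sample second moment matrix. Put $\xi=\|(\Gamma^0)^{1/2}\hat\Pi(\Gamma^0)^{1/2}-I\|_F$, so that $\mathbb E\xi^4=O((p+W)^4/n^2)$.

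Let $\lambda_i$ be the eigenvalues of $(\Gamma^0)^{-1}\Gamma$, and put $t=\{\sum_i(\lambda_i-1)^2\}^{1/2}$. If $\ell(\eta)\ge\ell(\eta^0)$, then
$$\frac{t^2}{2(1+t)}\le\sum_i\phi(\lambda_i)\le t\xi.$$
The first inequality follows from $\phi(1+z)\ge z^2/(2+2|z|)$, and the second from the likelihood inequality and Cauchy–Schwarz. The middle term is twice the joint Kullback–Leibler divergence, which dominates the marginal one.

If $\xi\le1/4$, it follows that $t\le4\xi$ and $h^2(\Omega,\Omega^0)\le\xi^2$. Hence $h^2\le16\xi^2$ always, for both estimators. They agree outside an event of probability at most $5q^2\rho\le5(p+W)^{-6}$. By Cauchy–Schwarz, their risks differ by $O(1/\{n(p+W)\})$.

*Step 4: the oracle risk is at least $c/n$.* Here $c>0$ denotes constants depending only on $M_1,M_2,M_3$. Take a sink $j$ of $G^0$ with a parent $i$. If $A$ vanishes outside $E^0$, then $A_{ji}=-\Omega_{ji}/\Omega_{jj}$. Moreover,
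$$1-h^2=\prod_l\{2\sqrt{\mu_l}/(1+\mu_l)\}^{1/2},$$
where $\mu_l$ are the eigenvalues of $(\Omega^0)^{-1}\Omega$. For small $h$, this gives $\max_l|\mu_l-1|=O(h)$, so each entry of $\Omega-\Omega^0$ is $O(M_2h)$. As $\Omega^0_{jj}\geq M_1$, we get
$$h^2\ge c\min\{1,(A_{ji}-A^0_{ji})^2\}.$$

Condition on the observations of $X$, on all columns other than $y_j$, and on $(I-P_{\mathrm{pa}_j})y_j$. The oracle likelihood, once maximized over row $j$ of $A$, depends only on these, so they determine $\hat B_O$. Row $j$ of $\hat A_O$ is then a least squares fit. Its $i$th entry is conditionally normal with variance at least $(\sigma_j^0)^2/(\theta^0\|y_i\|^2)$, which exceeds $c/n$ with probability at least $1/2$. Therefore $\mathbb Eh^2(\hat\Omega_O,\Omega^0)\ge c/n$. Together with Step 3, this shows that the risk ratio tends to one. $\square$

### A.3. Need for a restriction on the interventions

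Let $W\ge n+p$ and $K_2=pW$, and fix any feasible $A$ and any $\sigma>0$. Almost surely there is a matrix $B_1$, with rows in the span of the $n$ observed intervention vectors, that makes every residual in (1) zero. That span has codimension at least $p$. So for large $\theta$ there is a matrix $B_2$, with rows orthogonal to it, such that
$$B_2B_2^\top=(\theta-\sigma^2)I-B_1B_1^\top.$$
Then $B=B_1+B_2$ and $D=\sigma^2I$ satisfy (2) and (4), and all residuals remain zero. The likelihood tends to infinity as $\sigma\to0$.
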